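# Minimax Local Regret of Online Nonconvex Optimization with Limited Oracle Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax local regret of online nonconvex optimization over $T$ rounds in $\mathbb R^d$, when losses are averaged over a window of size $w$ and the learner makes $K$ oracle queries per round. With exact function values and with gradients of variance $\sigma^2$, the respective rates are
$$T\min\Big\{1,\ \frac1{w^2}+\frac d{wK}\Big\}\qquad\text{and}\qquad T\min\Big\{1,\ \frac1{w^2}+\frac1{wK}+\frac{\sigma}{\sqrt{wK}}\Big\}.$$
The lower bounds hold for all randomized algorithms and all window sizes, with no logarithmic loss. If regret is also incurred at the queried points, as in bandit learning, the rates for values and exact gradients hold in every dimension $d\ge1$. If queries are free and may be placed anywhere, all the rates hold once $d\ge C\log^4(2wK)$. This strengthens the lower bound of Guan, Zhou and Liang (2023), which concerns linear-span algorithms and approaches the optimal exponent only for windows comparable to $T$. It also shows that the factor $d$ in their function value bounds is necessary. Some dimension condition is needed for free queries: on the line, one free gradient query per round achieves regret $O(T\log^2(2w)/w^2)$, whereas a query at the played point gives $\Theta(T/w)$.

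**Keywords:** Online nonconvex optimization; local regret; minimax lower bound; function value oracle.

## 1. Introduction

In online nonconvex optimization, a learner chooses a point $x_t$ and then receives limited information about a loss $f_t$. Global minimization is intractable, so Hazan et al. (2017) measure performance by the *local regret*. This is the cumulative squared gradient norm of the average of the last $w$ losses. With unlimited oracle access, its optimal order is $T/w^2$.

Guan et al. (2023) asked what happens under a hard limit on the number of queries per round. They obtained regret $O(T/w+\sigma T/\sqrt w)$ from a single gradient (Window-SGO), $O(dT/w)$ from a single function value (Window-SVO), and $O(dT/(wK)+T/w^2)$ from $2K$ function values (Window-MVO). Their main lower bound is
$$\Omega\big(T/w^{\gamma}+\sigma T/w^{\gamma/2}\big)\qquad\text{for } w\le O(T^\alpha),\ \gamma>1/\alpha. \tag{1}$$
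It applies to linear-span algorithms that observe one gradient at the played point, and it is derived from high-dimensional offline lower bounds.

Several gaps remain. The exponent in (1) approaches that of the upper bound only when $\alpha=1$. For $w=\sqrt T$ and exact gradients, (1) gives nothing beyond $T/w^2$. The bound does not address general algorithms or low dimensions, and it leaves a factor $d$ open for function values. We study these questions in three settings.

(a) **Charged queries**, where the learner also incurs regret at the points it queries. This includes the feedback model of (1). We prove matching bounds for exact gradients and for function values, for every $d$, $w$, $K$ and $T$ (Theorem 1). In particular, the single-query rates are $\Theta(T/w)$ and $\Theta(T\min\{1,d/w\})$. The proof uses the motion of the objective, which removes the stationary points the learner knows and leaves it to search for new ones.

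(b) **Free queries**, where the learner may query anywhere at no cost. This is the model of Window-SVO and Window-MVO. We prove the same rates, together with the optimal stochastic term, in every dimension above a polylogarithmic threshold (Theorem 2).

(c) **Free queries on the line**, where we show that one gradient per round nearly attains the unlimited-query rate (Theorem 3). Thus the two models differ in low dimension.

## 2. Related Works

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret and the $T/w^2$ lower bound. Guan et al. (2023) is the closest work to ours, and the upper bounds in Proposition 1 are routine variants of theirs. Guan et al. (2024) give single-oracle lower bounds for the local regret of unsmoothed losses. Our hard sequences must in addition be window averages of uniformly bounded and smooth losses. Charging the average loss of the queried points follows the multi-point bandit model of Agarwal et al. (2010).

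**Offline lower bounds with gradient feedback:** Finding an $\epsilon$-stationary point in high dimension requires $\Omega(\epsilon^{-2})$ exact gradients (Carmon et al., 2020) or $\Omega(\sigma^2\epsilon^{-4})$ stochastic gradients (Arjevani et al., 2022). The exact bound was recently proved for $d\ge7$ by Zhou et al. (2026), and up to logarithms for $d\ge6$ by Ou et al. (2026). The latter also show that it fails for randomized value-and-gradient methods when $d\le5$. Hence it cannot yield Theorem 1 in those dimensions.

**Offline lower bounds with function value feedback:** Xia and Yuan (2026) prove that randomized methods need $\Omega(d\epsilon^{-2})$ exact values when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. In our parameters this condition requires $d\gtrsim\sqrt{wK}$. Their construction, like the randomized construction of Carmon et al., uses an unbounded confining term, which the online model forbids. Our Lemma 2 uses globally bounded functions and needs only polylogarithmic dimension.

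The proof of Lemma 2 draws on several earlier ideas. Chains whose derivatives have consistent signs come from Carmon et al. (2020), and Bernoulli masking comes from Arjevani et al. (2022). Xia and Yuan (2026) attach an estimation problem to each link of a chain. Recursive instances appear in the fixed-dimensional works above, and Wu et al. (2026) use a hierarchy of registers at growing scales to reach logarithmic dimension. Chen et al. (2026) bound derivatives of stick-breaking weights through Bernoulli scores, as we do. Our additions are periodic registers that accommodate critical points of every index, and a majority rule that prevents a constant-factor loss at each level.

## 3. Problem Formulation

Let $d,K\ge1$ and $1\le w\le T$ be integers. The losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance. Set $f_i=0$ for $i\le0$ and
$$F_t=\frac1w\sum_{i=t-w+1}^t f_i .$$

**Assumption 1** *Each $f_t$ satisfies $|f_t|\le M$ and $\|\nabla f_t\|\le L_0$ on $\mathbb R^d$, and $\nabla f_t$ is $L_1$-Lipschitz.*

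We regard $M,L_0,L_1>0$ as fixed. Constants $c,C$ and constants in asymptotic notation depend on nothing else.

In round $t$ the learner chooses $x_t$. It then queries $F_t$ at adaptively chosen points $y_{t,1},\dots,y_{t,K}$. All choices are arbitrary measurable functions of earlier answers and internal randomness. A *value oracle* returns the exact number $F_t(y)$. A *gradient oracle* satisfies the following condition, where $\sigma=0$ means exact gradients.

**Assumption 2** *A query at $y$ returns $G_t(y,\xi)$ for a fresh random variable $\xi$, with $\mathbb E\,G_t(y,\xi)=\nabla F_t(y)$ and $\mathbb E\|G_t(y,\xi)-\nabla F_t(y)\|^2\le\sigma^2$.*

We also consider *local oracles*, whose answer depends only on the germ of $F_t$ at $y$. Such an oracle may return the value and all derivatives.

**Definition 1** *The local regret and the charged local regret are*
$$\mathfrak R_w(T)=\sum_{t=1}^T\|\nabla F_t(x_t)\|^2,\qquad \mathfrak R^+_w(T)=\mathfrak R_w(T)+\frac1K\sum_{t=1}^T\sum_{k=1}^K\|\nabla F_t(y_{t,k})\|^2 .$$

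If the only query is at $x_t$, as in (1), then $\mathfrak R_w^+=2\mathfrak R_w$. We denote the target rates by
$$U_{\rm val}=T\min\Big\{1,\frac1{w^2}+\frac d{wK}\Big\},\qquad U_\sigma=T\min\Big\{1,\frac1{w^2}+\frac1{wK}+\frac\sigma{\sqrt{wK}}\Big\}.$$

**Proposition 1** *Under Assumption 1, some algorithm with a value oracle has $\mathbb E\,\mathfrak R^+_w(T)\le CU_{\rm val}$. Under Assumptions 1 and 2, some algorithm with a gradient oracle has $\mathbb E\,\mathfrak R^+_w(T)\le CU_\sigma$.*

## 4. Online Nonconvex Optimization with Charged Queries

Our first result places no restriction on the dimension.

**Theorem 1** *For all $d,K\ge1$, all $1\le w\le T$ and every algorithm, there are $C^\infty$ losses satisfying Assumption 1 such that:*

*(i) with a value oracle, $\mathbb E\,\mathfrak R^+_w(T)\ge cU_{\rm val}$;*

*(ii) with exact gradients, or any other local oracle, $\mathbb E\,\mathfrak R^+_w(T)\ge cU_0$.*

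*Moreover, there is a constant $r>0$ such that both bounds hold for $\mathbb E\,\mathfrak R_w(T)$ if the algorithm always keeps $\|y_{t,k}-x_t\|\le r$.*

Combining this with Proposition 1 gives the minimax rates.

**Corollary 1** *In every dimension, the minimax charged regret is $\Theta(U_{\rm val})$ with function values and $\Theta(U_0)$ with exact gradients.*

**Discussion.** For one exact gradient at the played point, Theorem 1 replaces $\gamma>1/\alpha$ in (1) by $\gamma=1$ for every window size. It also removes the linear-span assumption, holds already for $d=1$, and allows derivatives of all orders.

The construction hides information in random trigonometric functions. A *lock* on $\mathbb R^D$ is
$$q(y)=\frac1D\sum_{j=1}^D\big(\alpha_j\cos(\sqrt D\,y_j)+\beta_j\sin(\sqrt D\,y_j)\big), \tag{2}$$
with independent coefficients uniform on $[-1,1]$. The quantities $|q|$, $\|\nabla q\|$ and $\|\nabla^2q\|$ are at most $2$.

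**Lemma 1** *There is an absolute constant $\gamma_0\in(0,1)$ with the following property. If a randomized procedure makes at most $D/2$ adaptive value queries to a lock $q$ and outputs $y,v\in\mathbb R^D$, then*
$$\mathbb P\big(\|\nabla q(y)-v\|\le\gamma_0\big)\le16^{-D}.$$

A single lock would not suffice for our argument. A moving zero of the gradient must cross the region where the lock fades out, and there the learner could read the lock cheaply. We therefore use two locks. The first protects the fading region of the second while a zero crosses it.

## 5. Online Nonconvex Optimization with Free Queries

We now allow the learner to query anywhere and count regret only at $x_t$.

**Theorem 2** *Let $K\ge1$, $1\le w\le T$, $\sigma\ge0$ and $d\ge C\log^4(2wK)$. For every algorithm:*

*(i) with a value oracle, there are losses satisfying Assumption 1 for which $\mathbb E\,\mathfrak R_w(T)\ge cU_{\rm val}$;*

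*(ii) with gradient feedback, there are losses and an oracle satisfying Assumptions 1 and 2 for which $\mathbb E\,\mathfrak R_w(T)\ge cU_\sigma$.*

**Corollary 2** *For $d\ge C\log^4(2wK)$, the minimax values of both $\mathfrak R_w$ and $\mathfrak R_w^+$ are $\Theta(U_{\rm val})$ with function values and $\Theta(U_\sigma)$ with gradients.*

**Discussion.** In this range, all three upper rates of Guan et al. (2023), capped at the trivial order $T$, are optimal for each window size. In particular, regret $O(T/w^2)$ requires order $wd$ function values per round once $w$ is sufficiently large.

The theorem follows from a statement about one bounded function.

**Lemma 2** *There is an absolute constant $C$ such that, for integers $1\le n\le N$ and $d\ge C\log^4(2N)$, there are random $C^\infty$ functions $H,V$ on $\mathbb R^d$ satisfying*
$$|H|\le Cn,\qquad\|\nabla H\|\le C\sqrt n,\qquad\|\nabla^2H\|\le C,\qquad\|\nabla V\|\le C \tag{3}$$
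*with the following property. For every algorithm making $N$ queries, with probability at least $1/2$ all queried points have $\|\nabla H\|\ge1$, in either of these cases:*

*(i) the answers are values of $H$, and $N\le nd$;*

*(ii) the answers are $\nabla H+(\xi/p-1)\nabla V$, with fresh $\xi\sim\mathrm{Bernoulli}(p)$ and $p=n/N$.*

The function $H$ forces the learner through order $n$ independent locks in sequence. All locks use the same $\Theta(d)$ coordinates. The few remaining coordinates record progress.

## 6. Online Nonconvex Optimization with Free Queries on the Line

The dimension condition in Theorem 2 cannot be dropped entirely. On the line, old random samples supply an approximate sign change of the derivative, which bisection then refines.

**Algorithm 1** Bisection from Discounted Samples

Set $\nu=2L_0/w$, $k=\lceil2\log_2(2w)\rceil$ and $x=0$. In each round $t$, play $x_t=x$ and do the following.

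1. If $t$ is odd, query a fresh uniform point $X_t\in[0,w]$.
2. If $t\equiv1\pmod{2k}$, consider the samples $X_s$ with odd $s\le t$. Let $a$ be a sample minimizing $F_s'(X_s)+\nu(t-s)$, and let $b$ be a sample maximizing $F_s'(X_s)-\nu(t-s)$.
3. If $t$ is even, query $(a+b)/2$. Replace $a$ by this point if the answer is nonpositive, and replace $b$ otherwise.
4. If $2k$ divides $t$, set $x=a$.

**Theorem 3** *Let $d=K=1$ and $\sigma=0$. Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E\,\mathfrak R_w(T)\le C\,\frac{T\log^2(2w)}{w^2}.$$

This is within a factor $O(\log^2(2w))$ of the unlimited-query rate. By Theorem 1, every algorithm that must query at its played point has worst-case regret $\Omega(T/w)$ on the same class.

## 7. Conclusion

We obtained matching bounds on local regret under a per-round query limit, for all randomized algorithms and window sizes. For charged queries and exact feedback they cover every dimension. For free queries, and for the stochastic term, they cover $d\ge C\log^4(2wK)$. We do not claim that this threshold is optimal, and the offline results suggest that a constant may suffice.

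## Appendix A. Proof of Proposition 1

Assumption 1 gives
$$|F_t-F_{t-1}|\le 2M/w,\qquad\|\nabla F_t-\nabla F_{t-1}\|\le2L_0/w. \tag{4}$$
Hence, for any points $u_i$ and any nondecreasing rounds $t_i\le T$,
$$\sum_i\big(F_{t_i}(u_i)-F_{t_i}(u_{i+1})\big)\le2M+2MT/w\le4MT/w. \tag{5}$$

Let $\Sigma=\sum_{t,k}\mathbb E\|\nabla F_t(y_{t,k})\|^2$. Play $x_1=0$, and let $x_{t+1}$ be a uniformly chosen query of round $t$. By (4),
$$\mathbb E\,\mathfrak R_w^+\le3\Sigma/K+O(T/w^2).$$
Since also $\mathfrak R^+_w\le2L_0^2T$, it remains to bound $\Sigma$. We treat the $KT$ queries as one stream.

**Gradients.** Query $u_i$, receive $G_i$, and set $u_{i+1}=u_i-\eta G_i$ with $\eta\le1/L_1$. By smoothness, the conditional expected decrease of $F_{t_i}$ is at least $\frac\eta2\|\nabla F_{t_i}(u_i)\|^2-\frac12L_1\eta^2\sigma^2$. Thus (5) gives
$$\frac\Sigma K\le\frac{8MT}{\eta wK}+L_1\eta\sigma^2T.$$
Take $1/\eta=\max\{L_1,\sigma\sqrt{wK}\}$.

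**Values.** Group the queries into consecutive pairs. Pair $i$ starts in round $t_i$ and queries $u_i$ and $u_i+\delta_ie_i$, where $e_i$ is a uniformly random coordinate vector. Set $\delta_i=(wK)^{-1/2}$ if both queries fall in the same round, and $\delta_i=w^{-1/2}$ otherwise. At most $T$ pairs are split, so $\sum_i\delta_i^2\le2T/w$.

Let $\hat g_i$ be the observed difference quotient and $g_i=\langle\nabla F_{t_i}(u_i),e_i\rangle$. Smoothness and (4) give $|\hat g_i-g_i|=O(\delta_i)$. The update $u_{i+1}=u_i-\hat g_ie_i/L_1$ satisfies
$$F_{t_i}(u_i)-F_{t_i}(u_{i+1})\ge\frac{g_i^2-(\hat g_i-g_i)^2}{2L_1}.$$
Since $\mathbb E g_i^2=\mathbb E\|\nabla F_{t_i}(u_i)\|^2/d$, (5) shows that the first queries of the pairs contribute $O(dT/w)$ to $\Sigma$. The gradient norm at a second query exceeds that at the first by at most $O(\delta_i)$. A final unpaired query contributes at most $L_0^2$. Hence $\Sigma=O(dT/w)$. ∎

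## Appendix B. Proofs of Section 4

Here and in Appendix C, $\phi$ is a fixed nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### B.1. Proof of Lemma 1

Let $\zeta=(\alpha,\beta)\in\mathbb R^{2D}$. First suppose that $\zeta$ is standard Gaussian, extending the procedure arbitrarily to all answer sequences.

Each answer is a linear measurement of $\zeta$, chosen using earlier answers. By induction on the queries, $\zeta$ is Gaussian conditionally on the answers and the internal randomness. Its conditional covariance is $I-\Pi$, where $\Pi$ is the orthogonal projector onto the span of the measurement vectors. The rank of $\Pi$ is at most $D/2$.

By (2), $\sqrt D\,\nabla q(y)=U_y\zeta$, where $U_y$ has $D$ orthonormal rows. The conditional covariance $I-U_y\Pi U_y^\top$ of this vector is the identity on a subspace of dimension $k=\lceil D/2\rceil$. Its projection onto that subspace has density at most $(2\pi)^{-k/2}$. A $k$-dimensional ball of radius $\gamma_0\sqrt D$ has volume at most $(2\pi e\gamma_0^2D/k)^{k/2}$. Therefore, if $2e\gamma_0^2\le1$, the event in the lemma has Gaussian probability at most
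$$(e\gamma_0^2D/k)^{k/2}\le(2e\gamma_0^2)^{D/4}.$$

The uniform density on $[-1,1]^{2D}$ is at most $(\pi e/2)^D$ times the Gaussian density. It suffices to choose $\gamma_0$ with $(\pi e/2)(2e\gamma_0^2)^{1/4}\le1/16$. ∎

### B.2. Two Preliminary Observations

Our hard instances are random and independent of the learner's randomness. Averaging then gives a fixed instance. We may prove the terms of a rate separately, since their maximum is within a constant factor of their sum.

**The term $T/w^2$.** Let $s$ be the first coordinate of $x$, and take $f_t(x)=c(\varepsilon_t\cos s+\varepsilon_t'\sin s)$ with independent uniform signs. The signs of round $t$ are independent of $x_t$ and of the earlier losses. Thus $\partial_sF_t(x_t)$ has conditional variance $c^2/w^2$, and for every oracle
$$\mathbb E\,\mathfrak R_w(T)\ge c^2T/w^2. \tag{6}$$

**Active periods.** Call $\{2jw+1,\dots,2jw+w\}$, for an integer $j\ge0$, an *active period* if it is contained in $\{1,\dots,T\}$. There are $\lfloor(T+w)/(2w)\rfloor\ge T/(3w)$ such periods. We set $f_t=0$ outside them. During an active period, $wF_t$ is then the sum of the losses of that period up to time $t$. Each period uses fresh randomness, so the preceding history can be treated as internal randomness of the learner.

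### B.3. Proof of Theorem 1

By (6), we may assume $w\ge5$.

**Construction.** For $s\in[0,6]$ define
$$\begin{aligned}
b_0(s)&=2\phi(s)-1, & \chi_1(s)&=\phi(s-1)-\phi(s-5),\\
b_1(s)&=b_0(s)-2\phi(s-2)+2\phi(s-4), & \chi_2(s)&=\phi(s-3)-\phi(s-5),\\
b_2(s)&=2\phi(s-4)-1.
\end{aligned}$$
Extend these by $b_i(s+6)=-b_i(s)$ and $\chi_i(s+6)=\chi_i(s)$. The extensions are smooth. Each $B_i(s)=\int_0^sb_i$ is periodic and therefore bounded.

Let $s$ again be the first coordinate of $x$. Draw independent locks $q_1,q_2$ on $\mathbb R^d$ and put
$$Q(x)=\eta\big(\chi_1(s)q_1(x)+\chi_2(s)q_2(x)\big).$$
Here $\eta\in(0,1/2]$ is an absolute constant small enough that $\|\nabla Q\|\le1/2$. Define
$$\Phi_0=0,\quad\Phi_1=B_0,\quad\Phi_2=B_0+Q,\quad\Phi_3=B_1+Q,\quad\Phi_4=\Phi_5=B_2+Q.$$

An active period begins with five phases of $v=\lfloor w/5\rfloor\ge w/9$ rounds each. In phase $j$ take $f_t=c_1(\Phi_j-\Phi_{j-1})$, and take $f_t=0$ in any leftover rounds. Assumption 1 holds for a small constant $c_1$. In phase $j$ we have $F_t=(c_1v/w)\Psi_t$, where $\Psi_t$ is a convex combination of $\Phi_{j-1}$ and $\Phi_j$ with deterministic weights.

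**Classification of queries.** Call a query *costly* if $\|\nabla\Psi_t\|>\eta\gamma_0$ there. Let $\bar s\in(0,6]$ be its first coordinate modulo $6$. Call the query *exposed* if it is in phase 2 or 3 and $\bar s\ge1$, or in phase 4 or 5 and $\bar s\ge3$.

A query is costly whenever the current combination of the $b_i$ has absolute value one, because $\|\nabla Q\|\le1/2$ and $\eta\gamma_0<1/2$. This happens in the following cases:

- in phase 2, for $\bar s\in[1,6]$;
- in phase 3, for $\bar s\in[1,2]\cup[5,6]$;
- in phase 4, for $\bar s\in[3,4]\cup[5,6]$;
- in phase 5, for $\bar s\in(0,4]\cup[5,6]$.

In particular, every unexposed query of phase 5 is costly. An exposed query can fail to be costly in only two ways.

*Case (a): it is in phase 3 and $\bar s\in(2,5)$.* Here $\chi_1=1$ locally. So $\nabla\Psi_t$ equals $\eta\nabla q_1$ plus a vector computable from $q_2$. Given $q_2$, the earlier answers depend on $q_1$ only through exposed queries, since $\chi_1=0$ on $(0,1)$.

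*Case (b): it is in phase 4 or 5 and $\bar s\in(4,5)$.* Here $\nabla\Psi_t$ equals $\eta\nabla q_2$ plus a vector computable from $q_1$. Given $q_1$, the earlier answers depend on $q_2$ only through exposed queries, since $\chi_2=0$ on $(0,3)$.

**Counting costly queries.** Let $k=\lfloor d/2\rfloor$ for the value oracle and $k=0$ for a local oracle. Fix $i\le k+1$ and one of the two cases. Given the other lock, the run up to an $i$th exposed query of that case can be simulated with at most $k$ values of the relevant lock. The simulation is stopped once the relevant phases end. By Lemma 1, the probability that the $i$th exposed query exists, belongs to that case and is not costly is at most $16^{-d}$.

Hence, with probability at least $1-2(k+1)16^{-d}\ge1/2$, each of the first $k+1$ exposed queries that exists is costly. On this event, if there are at least $k+1$ exposed queries, then at least $k+1$ queries are costly. Otherwise every exposed query is costly, and so all $vK$ queries of phase 5 are costly.

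The expected number of costly queries over all periods is therefore at least
$$\frac T{6w}\min\{k+1,\,vK\}.$$
Each has $\|\nabla F_t\|\ge c_0:=c_1\eta\gamma_0/9$ and contributes at least $c_0^2/K$ to $\mathfrak R^+_w$. Together with (6), this proves (i) and (ii).

For the last assertion, take $r=c_0/(2L_1)$. A round containing a costly query then has $\|\nabla F_t(x_t)\|\ge c_0/2$, and each round contains at most $K$ costly queries. ∎

## Appendix C. Proofs of Section 5

Constants in Sections C.1–C.4 are absolute. Let $m$ be the least odd integer with $m\ge60\log(512N^2)$.

### C.1. Tasks and Registers

A *task* is a triple $(h,a,V)$ of random smooth functions on a common Euclidean space, with $0\le a\le1$. The gate $a$ indicates completion. The function $V$ is the part of $h$ that the stochastic oracle will mask. A task is *$R$-stable* if every realization satisfies
$$\|\nabla h(x)+\kappa\nabla a(x)\|\ge1\qquad\text{whenever } a(x)<1\text{ and }|\kappa|\le R .$$

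**Lock tasks.** For a lock $q$ on $\mathbb R^D$, set
$$h=V=Aq,\qquad a=\phi\big(2-4\|\nabla q\|^2/\gamma_0^2\big).$$
The function $\|\nabla q\|^2$ has the form $D^{-1}\sum_jg_j(\sqrt D\,y_j)$, with $g_j,g_j',g_j''$ uniformly bounded. So $\|\nabla a\|$ and $\|\nabla^2a\|$ are at most an absolute constant $C_0$. If $a<1$, then $\|\nabla q\|>\gamma_0/2$. The choice $A=2(1+C_0)/\gamma_0$ therefore makes the task $1$-stable. Also, $a$ vanishes near every point where $\|\nabla q\|>\gamma_0$.

**Registers.** A register has a variable $z\in\mathbb R^m$, a scale $\ell$, and a key $\theta$ uniform on $[-\pi/4,\pi/4]^m$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,\cos\frac1{50}]$ and to $1$ on $[\cos\frac1{100},\infty)$. Put
$$c_j=\cos(z_j/\ell-\theta_j),\qquad u=\frac1m\sum_jc_j,\qquad r^\pm=\frac1m\sum_j\psi(\pm c_j),\qquad\mu^\pm=\phi(8r^\pm-1).$$
Let $\varsigma=\sin\frac1{100}$. We use two kinds of register.

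- A *soft* register has strength $R=1$, scale $\ell=\varsigma/(2\sqrt m)$, and $\lambda^\pm=\phi(8r^\pm-2)$.
- A *majority* register of strength $R$ has scale $\ell=\varsigma R/m$, and $\lambda^\pm=\phi(2mr^\pm-m)$.

For both kinds define
$$\Lambda=1-(1-\lambda^+)(1-\lambda^-),\qquad\Gamma=\lambda^+-\lambda^-,\qquad S=\mu^+(u+1)+\mu^-(u-1).$$
Thus $\Lambda\in[0,1]$, $|u|\le1$, $|\Gamma|\le1$ and $|S|\le2$. Call the register *cold* at $z$ if $r^+<1/8$ and $r^-<1/8$. In that case $\Lambda$, $\Gamma$ and $S$ vanish near $z$.

**Lemma 3** *Write $\partial_j$ for differentiation with respect to $c_j$.*

*(a) We have $|\partial_j\Lambda|\le\partial_j\Gamma$ and $\partial_jS\ge0$. If $\Lambda>0$, then $\partial_jS\ge1/m$.*

*(b) If $\Lambda<1$, then $R\|\nabla_zu\|\ge1$.*

*(c) The functions $u,\Lambda,\Gamma,S$ have gradients of norm $O(1/\rho)$ and Hessians of norm $O(1/\rho^2)$. Here $\rho=1$ for a soft register and $\rho=Rm^{-3/2}$ for a majority register.*

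*(d) At any fixed $z$, the register is cold with probability at least $1-2e^{-m/60}$.*

*(e) For a majority register and fixed $z$, the values of $\Gamma$ over all keys lie in an interval of length one.*

**Proof** (a) The functions $\lambda^+,\mu^+$ are nondecreasing in each $c_j$, and $\lambda^-,\mu^-$ are nonincreasing. Hence $|\partial_j\Lambda|\le\partial_j\lambda^+-\partial_j\lambda^-=\partial_j\Gamma$. Since $u-1\le0\le u+1$, we also have $\partial_jS\ge(\mu^++\mu^-)/m$. If $\Lambda>0$, one of $r^\pm$ exceeds $1/4$, and the corresponding $\mu^\pm$ equals one.

(b) Call $j$ unaligned if $|c_j|<\cos\frac1{100}$. For such $j$, we have $|\partial u/\partial z_j|\ge\varsigma/(m\ell)$. In a soft register, $\Lambda<1$ implies $r^\pm<3/8$, so at least $m/4$ indices are unaligned. In a majority register it implies $mr^\pm<(m+1)/2$. Since $m$ is odd, at most $(m-1)/2$ indices are aligned with each sign, and at least one is unaligned. The choices of $\ell$ give the claim.

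(c) The functions $u$ and $r^\pm$ have gradients of norm $O(1/(\sqrt m\,\ell))$ and diagonal Hessians of norm $O(1/(m\ell^2))$. Apply the chain and product rules.

(d) The event $\psi(\pm c_j)>0$ has probability at most $(1/25)/(\pi/2)<1/32$. Hoeffding's inequality gives $\mathbb P(r^\pm\ge1/8)\le e^{-2m(3/32)^2}\le e^{-m/60}$.

(e) Since $\pi/4+1/50<\pi/2$, the inequality $\psi(\pm c_j)>0$ implies $\pm\cos(z_j/\ell)>0$. Thus $\Gamma>0$ requires a strict majority of the numbers $\cos(z_j/\ell)$ to be positive, and $\Gamma<0$ requires a strict majority to be negative. These conditions exclude each other and do not involve the key. ∎

### C.2. Concatenation

Let $(h_i,a_i,V_i)$, $1\le i\le b$, be $R$-stable tasks in a common variable $x$, with $|h_i-h_l|\le\Delta$ everywhere. Add $b$ registers of strength $R$, with independent keys and new variables $z_1,\dots,z_b$. Define
$$W_i=(1-\Lambda_i)\prod_{l<i}\Lambda_l\quad(i<b),\qquad W_b=\prod_{l<b}\Lambda_l,\qquad g_i=h_i+Ra_iu_i.$$
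The weights $W_i$ are nonnegative and sum to one. For constants $E_i$, the *concatenation* is
$$h=\sum_iW_ig_i+\sum_i(RS_i+E_i\Gamma_i),\qquad V=\sum_iW_iV_i. \tag{7}$$

**Lemma 4** *Suppose that $E_i\ge|\kappa_i|+\Delta+2R$ for $i<b$, and $E_b\ge|\kappa_b|$. Then $\tilde h=h+\sum_i\kappa_i\Lambda_i$ satisfies $\|\nabla\tilde h\|\ge1$ wherever some $\Lambda_i<1$.*

**Proof** Let $i$ be the first index with $\Lambda_i<1$. Let $\tau$ be the derivative of $\sum_lW_lg_l$ with respect to $\Lambda_i$. If $i<b$, then $\tau$ is a convex combination of the differences $g_l-g_i$ with $l>i$, so $|\tau|\le\Delta+2R$. If $i=b$, then $\tau=0$.

Differentiate with respect to the $j$th cosine of register $i$. By Lemma 3(a),
$$\partial_j\tilde h=(\tau+\kappa_i)\partial_j\Lambda_i+E_i\partial_j\Gamma_i+R\,\partial_jS_i+\frac{RW_ia_i}m\ \ge\ R\,\partial_jS_i+\frac{RW_ia_i}m .$$
Note that $\Lambda_i=0$ implies $W_i=1$. So if $\Lambda_i>0$, or if $\Lambda_i=0$ and $a_i=1$, then $\partial_j\tilde h\ge R/m$ for every $j$. In these cases $\|\nabla_{z_i}\tilde h\|\ge R\|\nabla u_i\|\ge1$ by Lemma 3(b).

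In the remaining case, $W_i=1$ and $a_i<1$. Then $\nabla_x\tilde h=\nabla h_i+Ru_i\nabla a_i$, which has norm at least one by stability. ∎

**Lemma 5** *For soft registers, the derivatives of the weights along any unit direction satisfy $\sum_i|W_i'|+\sum_i|W_i''|=O(1)$, uniformly in $b$.*

**Proof** Let $v_i$ be the component of the direction in $z_i$. Along the whole line, $|\Lambda_i''|\le C\|v_i\|^2$. We may assume $0<\Lambda_i<1$, by replacing $\Lambda_i$ with $\varepsilon+(1-2\varepsilon)\Lambda_i$ and letting $\varepsilon\downarrow0$.

A nonnegative function $f$ on $\mathbb R$ with $|f''|\le B$ satisfies $(f')^2\le2Bf$. Applying this to $\Lambda_i$ and $1-\Lambda_i$ gives
$$\frac{(\Lambda_i')^2}{\Lambda_i(1-\Lambda_i)}\le4C\|v_i\|^2.$$

Let $P=\prod_{i<b}p_i$ be the mass function of independent $\mathrm{Bernoulli}(\Lambda_i)$ bits. Then $W$ is the law of the position of the first zero, taken to be $b$ if there is none. It therefore suffices to bound $\|P'\|_1$ and $\|P''\|_1$.

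Under $P$, the scores $s_i=p_i'/p_i$ are independent and centered, and $\sum_i\mathbb Es_i^2\le4C$. Hence $\|P'\|_1=\mathbb E|\sum_is_i|\le2\sqrt C$, and
$$\|P''\|_1\le\mathbb E\Big|\Big(\sum_is_i\Big)^2-\sum_is_i^2\Big|+2\sum_i|\Lambda_i''|\le10C.\qquad∎$$

### C.3. The Hard Function

If $4n\le m^3$, set $b=8n$ and $k_*=0$. Otherwise set $b=2m^3$ and $k_*=\lceil\log_2(4n/m^3)\rceil$. In both cases
$$J:=b\,2^{k_*-1}\in[4n,8n].$$
The registers will occupy $bm+2mk_*=O(\log^4(2N))$ coordinates. By the assumption on $d$, there remain $D\ge d/2$ coordinates. These form the variable $y$ shared by all locks. Put
$$R_k=(b/2)\,2^{3k/4},\qquad\rho_k=\sqrt{b/2}\;2^{3k/4}.$$

For $0\le k\le k_*$ we construct an $R_k$-stable task of level $k$. We also maintain a deterministic bound $\Delta_k$ on the difference between any two realizations of its function $h$ at the same point.

**Level zero.** Concatenate $b$ independent lock tasks using soft registers, with $\Delta=4A$ and $E_i=4A+3$. Use the gate
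$$a=\frac2b\sum_{i>b/2}\Lambda_i.$$
By Lemma 4, this task is $R_0$-stable.

The functions $g_i$ and $V_i$ have bounded values, gradients and Hessians. By Lemma 5, so do $\sum_iW_ig_i$ and $V$. The remaining terms in (7) act on disjoint variables, as do the terms of $a$. Therefore
$$|h|=O(b),\quad\|\nabla h\|=O(\sqrt b),\quad\|\nabla^2h\|=O(1),\quad\|\nabla V\|=O(1),$$
and $\|\nabla a\|=O(1/\rho_0)$, $\|\nabla^2a\|=O(1/\rho_0^2)$. We may take $\Delta_0=O(b)$.

**From level $k$ to level $k+1$.** Concatenate two independent level-$k$ tasks on the same variables, using two majority registers of strength $R_k$. Take
$$E_1=\Delta_k+2R_k,\qquad E_2=2R_k,\qquad a=\Lambda_2.$$
Since $R_{k+1}\le E_2$, Lemma 4 shows that the new task is $R_{k+1}$-stable.

**Range.** Fix a point and vary the realization. Both $h_1$ and $h_2$ lie in one fixed interval of length $\Delta_k$, and so does $W_1h_1+W_2h_2$. By Lemma 3(e), each $E_i\Gamma_i$ ranges over an interval of length $E_i$. The other terms of (7) together range over an interval of length at most $10R_k$. We may thus take
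$$\Delta_{k+1}=2\Delta_k+14R_k.$$
Since $\sum_k2^{-k}R_k=O(b)$, this gives $\Delta_k=O(b2^k)$. The bound on $|h|$ increases by $O(\Delta_k+R_k)$ in each step, so $|h|=O(b2^k)$ at level $k$.

**Derivatives.** The recursive step occurs only when $b=2m^3$. Lemma 3(c) then applies to the new registers with $\rho=\rho_k$. The gates of level $k$ also have gradients $O(1/\rho_k)$ and Hessians $O(1/\rho_k^2)$.

The new $h$ is $(1-\Lambda_1)h_1+\Lambda_1h_2$ plus a bounded number of other terms. Each of these is a coefficient of size $O(b2^k)$ times a product of at most three bounded functions with the derivative bounds just stated. Let $G_k$ and $G_k^{(2)}$ be the suprema of $\|\nabla h\|$ and $\|\nabla^2h\|$ at level $k$, over points and realizations. The product rule gives
$$G_{k+1}\le G_k+O\Big(\frac{b2^k}{\rho_k}\Big),\qquad G^{(2)}_{k+1}\le G^{(2)}_k+O\Big(\frac{G_k}{\rho_k}+\frac{b2^k}{\rho_k^2}\Big).$$
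The leading coefficients are one because $h_1$ and $h_2$ enter through a convex combination. Hence $G_k=O(\sqrt b\,2^{k/4})$. The increments of $G_k^{(2)}$ are then $O(2^{-k/2})$, which is summable.

Finally, $|V|\le2A$ at every level. So the bound on $\|\nabla V\|$ increases by $O(1/\rho_k)$ in each step, which is also summable.

Let $(H,a,V)$ be the task of level $k_*$. We have proved (3), and stability gives
$$a(x)<1\ \Longrightarrow\ \|\nabla H(x)\|\ge1. \tag{8}$$

### C.4. Proof of Lemma 2

Order all locks and keys recursively. In a concatenation, list the parameters of the first task, then the first key, then the parameters of the second task, then the second key, and so on. All these parameters are independent. There are at most $4J\le32N$ keys.

Call a lock *principal* if it is among the first $b/2$ locks of its level-zero task. List the principal locks in order as $q_1,\dots,q_J$. Call a point *$j$-safe* if $\|\nabla q_j(y)\|>\gamma_0$ there and every register whose key comes after $q_j$ is cold there.

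**Claim.** There are smooth functions $P_j,Q_j,Z_j$, determined by the parameters preceding $q_j$, such that near every $j$-safe point
$$a=0,\qquad H-V=P_j,\qquad V=Q_j+Z_j\,q_j(y). \tag{9}$$

We prove this for each task containing $q_j$, from the inside outward. For the lock task itself, take $P_j=Q_j=0$ and $Z_j=A$.

Now suppose that $q_j$ belongs to the $i$th task of a concatenation. All registers with index $l\ge i$ are cold. Hence, locally, $W_l=0$ for $l>i$ and $W_i=\prod_{l<i}\Lambda_l$. By induction, $a_i=0$ locally. Equation (7) becomes
$$\begin{aligned}
h-V&=\sum_{l<i}\big(W_l(g_l-V_l)+RS_l+E_l\Gamma_l\big)+(h_i-V_i)\prod_{l<i}\Lambda_l,\\
V&=\sum_{l<i}W_lV_l+V_i\prod_{l<i}\Lambda_l.
\end{aligned}$$
Substituting the inductive formulas for $h_i-V_i$ and $V_i$ gives the required form. The new gate involves only registers with index at least $i$, so it vanishes. At level zero this last step uses that $q_j$ is principal. The claim follows.

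**Stages.** We assign each query a stage.

In case (i), the stages are consecutive groups of $\lfloor D/2\rfloor+1\ge d/4$ queries. There are at most $\lceil4N/d\rceil\le J$ stages.

In case (ii), draw the $N$ Bernoulli variables in advance. Their sum has mean $n$, so it is less than $4n$ with probability at least $3/4$. Condition on any such outcome. The stage of a query is one plus the number of earlier queries with $\xi=1$. Again there are at most $J$ stages.

**An auxiliary run.** Answer every query of stage $j$ as if the formulas for $H-V$ and $V$ in (9) held globally. Answers before stage $j$ then depend only on parameters preceding $q_j$.

Condition on those parameters, and consider a query of stage $j$. In case (i), it is computed from at most $\lfloor D/2\rfloor$ values of $q_j$. In case (ii), all earlier queries of the stage had $\xi=0$ and received $\nabla P_j$, so the query is independent of $q_j$. In both cases it is independent of every key after $q_j$.

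By Lemmas 1 and 3(d), the probability that some query of the auxiliary run is not safe for its stage is at most
$$N\big(16^{-D}+64Ne^{-m/60}\big)\le\tfrac18+\tfrac18.$$
Outside this event, (9) and induction on the queries show that the auxiliary and true runs coincide, and that $a=0$ at every query. By (8), all queries then have $\|\nabla H\|\ge1$. This occurs with probability at least $3/4$ in case (i), and at least $9/16$ in case (ii). ∎

### C.5. Proof of Theorem 2

Use the active periods of Appendix B.2. Count each decision $x_t$ as an extra query whose answer is discarded. A period then contains $N=w(K+1)\le2wK$ queries, and the dimension condition of Lemma 2 holds.

In each period draw a fresh pair $(H,V)$, with $n$ specified below. Throughout the period use the loss
$$f(x)=\frac{c_1}nH(\sqrt n\,x).$$
Choose $c_1>0$ so that $c_1C\le\min\{1,M,L_0,L_1\}$, where $C$ is the constant in (3). Then Assumption 1 holds, and $F_t=(i/w)f$ in the $i$th round of the period.

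Whenever Lemma 2 applies, with probability at least $1/2$ every round with $i\ge w/2$ has $\|\nabla F_t(x_t)\|^2\ge c_1^2/(4n)$. Summing over the periods gives
$$\mathbb E\,\mathfrak R_w(T)\ge cT/n. \tag{10}$$

**Values.** Take $n=\lceil N/d\rceil$. Lemma 2(i) applies, and $1/n\ge\frac12\min\{1,d/N\}$.

**Gradients.** Take $n=\min\{N,\lceil\sqrt N/\sigma\rceil\}$, with $n=N$ if $\sigma=0$, and let $p=n/N$. In the $i$th round of an active period, return
$$G_t(x,\xi)=\frac iw\cdot\frac{c_1}{\sqrt n}\Big[\nabla H+\Big(\frac\xi p-1\Big)\nabla V\Big](\sqrt n\,x).$$
Return exact gradients in all other rounds.

This oracle is unbiased and has variance at most $(1-p)/(np)$. The variance is zero if $n=N$, and otherwise it is at most $N/n^2\le\sigma^2$. So Assumption 2 holds, Lemma 2(ii) applies, and
$$\frac1n\ge\max\Big\{\frac1N,\ \frac12\min\Big\{1,\frac\sigma{\sqrt N}\Big\}\Big\}.$$

In both cases, (10) and (6) give the theorem. ∎

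## Appendix D. Proof of Theorem 3

Write $g_t=F_t'$. By (4) and $F_0=0$, we have $|g_t-g_s|\le\nu|t-s|$ and $|g_t|\le\nu t$. For $X$ uniform on $[0,w]$,
$$|\mathbb E\,g_t(X)|=|F_t(w)-F_t(0)|/w\le2M/w.$$

Fix $t\equiv1\pmod{2k}$. For the points chosen in step 2, define
$$Z_a=\max\{0,g_t(a)\},\qquad Z_b=\max\{0,-g_t(b)\}.$$
The choice of $b$ ensures that
$$g_t(b)\ge\max_{s\le t,\ s\text{ odd}}\big(g_s(X_s)-\nu(t-s)\big)\ge\max_{0\le i\le(t-1)/2}\big(g_t(X_{t-2i})-4\nu i\big).$$

Let $0\le\delta<\nu t$ and $Y=g_t(X)+\delta$. Since $Y<2\nu t$, we have $\mathbb P(Y\ge4\nu i)=0$ for every integer $i>(t-1)/2$. Independence of the samples gives
$$\mathbb P(Z_b>\delta)\le\exp\Big(-\sum_{i\ge0}\mathbb P(Y\ge4\nu i)\Big)\le\exp\Big(-\frac{\mathbb EY}{4\nu}\Big)\le\exp\Big(-\frac{\delta-2M/w}{4\nu}\Big).$$
For $\delta\ge\nu t$ the probability is zero. Integrating the tail gives $\mathbb EZ_b^2=O(w^{-2})$. By symmetry, $\mathbb EZ_a^2=O(w^{-2})$.

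After the next $k$ bisection steps, $|a-b|\le w2^{-k}\le1/w$. The final endpoints satisfy $g_s(a)\le Z_a$ and $g_{s'}(b)\ge-Z_b$ for some rounds $s,s'\in[t,t+2k)$. The point $a$ is played in the rounds $\tau\in[t+2k,t+4k)$. In these rounds
$$-Z_b-4k\nu-L_1/w\ \le\ g_\tau(a)\ \le\ Z_a+4k\nu .$$
Thus $\mathbb E\,g_\tau(x_\tau)^2=O(k^2/w^2)$. The same bound holds in the first $2k$ rounds, since $|g_\tau|\le\nu\tau$. Summing over $\tau\le T$ completes the proof. ∎
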